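\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{trace}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathcal{F}}

\begin{document}

\title{A Sharp Exactness Threshold for the Riemannian $\ell_1$ Model of Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the community detection model $\min -\tr(X^TMX)+\lambda\|X\|_1$ of Huang, Wei, Gallivan and Van Dooren, in which $M$ is the modularity matrix and $X$ has orthonormal columns whose span contains the all-ones vector. For the planted partition model with $k$ equal communities, we determine, with sharp constants, the signal-to-noise ratio at which the planted partition becomes the global minimizer for some $\lambda$. In dense graphs this threshold has order $\log n+\sqrt{k}$. It lies between the information-theoretic order $\log n$ and the order $\log n+k$ of the convexified maximum likelihood estimator. For fixed edge probabilities, the critical community size is an explicit multiple of $n^{1/3}$. Far below the threshold, rounding a global minimizer still classifies almost all vertices correctly. We also describe the minimizers when the number of clusters is misspecified, which accounts for the nested partitions seen in experiments.
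\end{abstract}

\section{Introduction}

Many clustering problems ask for the best normalized indicator matrix of a partition. The normalized indicator matrices with $q$ clusters are exactly the nonnegative points of
\[
\Fq_q=\{X\in\R^{n\times q}: X^TX=I_q,\ \one\in\mathrm{span}(X)\},
\]
where $\one$ is the all-ones vector. For a graph with adjacency matrix $A$ and modularity matrix $M=A-A\one\one^TA/(\one^TA\one)$, community detection can thus be posed as the discrete problem
\begin{equation}\label{discrete}
\min_{X\in\Fq_q,\ X\ge0} f(X):=-\tr(X^TMX).
\end{equation}
Huang, Wei, Gallivan and Van Dooren~\cite{HWGV} proved that $\Fq_q$ is a compact manifold and replaced~\eqref{discrete} by
\begin{equation}\label{model}
\min_{X\in\Fq_q} F(X):=-\tr(X^TMX)+\lambda\|X\|_1,
\end{equation}
where $\|X\|_1=\sum_{ij}|X_{ij}|$. They solve~\eqref{model} by a Riemannian proximal gradient method and round each row to its entry of largest magnitude.

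Their analysis concerns stationary points, and the evidence that~\eqref{model} finds the right clusters is experimental. The choices of $\lambda$ and $q$ are left as future work in~\cite{HWGV}. Exact penalty theory does not settle these questions, because $\|X\|_1$ is not constant on partitions. It equals $\sum_j\sqrt{n_j}$ for cluster sizes $n_j$, so a large $\lambda$ forces a degenerate partition. In this paper we determine when an intermediate $\lambda$ gives the correct answer.

\subsection{The planted partition model}

Let $n=ks$ vertices be divided into communities $C_1,\dots,C_k$ of size $s$, where $k\ge2$. Edges appear independently, with probability $p$ inside a community and $r<p$ between communities, and there are no loops. All parameters may depend on $n$. Let $u_c$ be the indicator vector of $C_c$ divided by $\sqrt s$, and put
\[
U=(u_1\ \cdots\ u_k),\qquad \Delta=(p-r)\sqrt s,\qquad \sigma^2=p(1-p),\qquad V=p(1-p)+r(1-r).
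\]
We call Problem~\eqref{model} \emph{exact} if, for $q=k$, its global minimizer is $U$, uniquely up to the order and signs of the columns. No rounding is involved in this definition.

The threshold involves the constant
\[
\kappa=\sup_{\varphi}\frac{(\E[\xi\varphi(\xi)])^2}{\E|\varphi(\xi)|\,(\E\varphi(\xi)^2)^{1/2}},\qquad \xi\sim N(0,1),
\]
where $\varphi(\xi)$ is nonzero and square integrable. One has $\sqrt{\pi/2}\le\kappa\le\sqrt3$, and numerically $\kappa\approx1.56$. Define
\begin{gather}
\lambda_0=\sqrt{8V\log n},\qquad \lambda_1=\Big(\tfrac32\kappa^2\sigma^4k\Big)^{1/4},\qquad \lambda_*=\max(\lambda_0,\lambda_1),\label{lambdas}\\
\Lambda(\lambda)=\frac{\lambda}{1+k^{-1/2}}+\frac{\lambda_1^4}{3\lambda^3},\qquad \Delta_*=\Lambda(\lambda_*).\label{Lambda}
\end{gather}

\subsection{Our contribution}

We prove that $\Delta_*$ is the sharp threshold for exactness (Corollary~\ref{cor:main}). If $\Delta\ge(1+\varepsilon)\Delta_*$, the model is exact for $\lambda$ slightly above $\lambda_*$. If $\Delta\le(1-\varepsilon)\Delta_*$, it is exact for no $\lambda\ge0$, even one chosen after seeing the graph. More precisely, for each $\lambda$ above $\lambda_*$ the transition occurs at $\Delta=\Lambda(\lambda)$ (Theorems~\ref{thm:suff} and~\ref{thm:nec}). These results cover dense graphs whenever $s/\log n\to\infty$, and sparser graphs with $k=o(\log n)$; see Assumption~\ref{as}. There are two main regimes.
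\begin{itemize}
\item If $k\ll\log^2n$, the penalties that make the model exact form, asymptotically, the interval
\begin{equation}\label{window}
\sqrt{8V\log n}<\lambda<(1+k^{-1/2})\Delta .
\end{equation}
\item If $k\gg\log^2n$, then $\Delta_*^2\sim\frac{8\sqrt6}{9}\kappa\sigma^2\sqrt k$. For fixed $p$ and $r$, the critical community size is
\begin{equation}\label{size}
s_*=\Big(\frac{8\sqrt6\,\kappa\,p(1-p)}{9(p-r)^2}\Big)^{2/3}n^{1/3}.
\end{equation}
\end{itemize}
The term $\sqrt k$ comes from the constraint $\one\in\mathrm{span}(X)$. This constraint keeps the columns flat on their communities, but a single dense column can satisfy it and leave all the others free to fit the noise. The dense column costs about $\lambda\sqrt n$, while the gain is proportional to $k$.

This failure belongs to the penalty: Problem~\eqref{discrete} is solved by $U$ as soon as $\Delta\gg\lambda_0$ (Theorem~\ref{thm:discrete}). Rounding largely repairs it. In dense graphs with $\Delta^2\gg\log(ek)$, a rounded global minimizer misclassifies $o(n)$ vertices, even when $q$ overestimates $k$ by a constant factor. For fixed $q<k$, the minimizer isolates $q-1$ communities and merges all the others (Theorem~\ref{thm:q}).

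All of these results concern global minimizers. We do not claim that they can be computed in polynomial time.

\subsection{Related work}

Carson, Mixon and Villar~\cite{CMV} used the set $\Fq_q$ for $k$-means, with a quadratic penalty on negative entries. Wei et al.~\cite{WHGV} showed that~\eqref{discrete} returns the ground truth for an ideal, noiseless graph. The closest later work is that of Xu, Jiang, Zhang, Liu and So~\cite{XJZLS}. They observe that the $\ell_1$ penalty need not preserve the minimizers of the discrete problem, and replace it by a difference-of-convex penalty that is exact for large weights. Exact penalties and error bounds for nonnegative orthogonality constraints are given in~\cite{JMWC,CHZ}. Those penalties vanish on the feasible set, so the results do not apply to~\eqref{model}. Sparse eigenbases have also been used to find overlapping communities~\cite{AL}. We know of no earlier recovery theorem for~\eqref{model} in the presence of noise.

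For a fixed number of communities, sharp thresholds for exact recovery are known~\cite{ABH,MNS}, and they are attained by semidefinite programming~\cite{HWX} and by a projected power method~\cite{WLZS}. Guo, Fang and Lu~\cite{GFL} study the tightness of the semidefinite relaxation with logarithmically many communities. For general $k$, Chen and Xu~\cite{CX} show that in dense graphs the information-theoretic limit is $\Delta^2\asymp\log n$, whereas the convexified maximum likelihood estimator requires $\Delta^2\gtrsim\log n+k$. For fixed $p$ and $r$ these limits are $s\asymp\log n$ and $s\asymp n^{1/2}$. By~\eqref{size}, the nonconvex relaxation~\eqref{model} stays tight for polynomially smaller communities than that convex relaxation, but not down to the information-theoretic limit.

Our multiplier for the constraint $XX^T\one=\one$ plays the same role as the row-sum multipliers in semidefinite dual certificates~\cite{HWX}. Here it is adapted to the competing point, and positive semidefiniteness is replaced by inequalities for single columns.

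\subsection{Organization}

Section~\ref{sec:pre} fixes notation and collects the probabilistic estimates. Section~\ref{sec:col} proves three deterministic inequalities. Section~\ref{sec:thr} establishes the threshold, and Section~\ref{sec:q} treats rounding and the choice of $q$. Section~\ref{sec:con} lists open questions.

\section{Notation and Preliminaries}\label{sec:pre}

The Euclidean and spectral norms are written $\|\cdot\|$, coordinate vectors are written $\mathbf e_i$, and $x_j$ is the $j$-th column of $X$. ``With high probability'' means with probability tending to one as $n\to\infty$. The following assumption is in force throughout.

\begin{assumption}\label{as}
The ratio $r(1-r)/\sigma^2$ is bounded above and away from zero, and $s\sigma^2/\log n\to\infty$. Moreover, either \textup{(D)} $\sigma$ is bounded away from zero, or \textup{(S)} $k=o(\log n)$.
\end{assumption}

For a sufficiently large constant $C$, set $\eta=C\sqrt{\log(ek)}$ in case (D) and $\eta=C\sigma\sqrt k$ in case (S). Since $\lambda_*^2\asymp\sigma^2(\log n+\sqrt k)$, we have
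\begin{equation}\label{scales}
\eta=o(\lambda_*),\qquad \eta=O(\lambda_0),\qquad \sigma^2\log(ek)=o(\lambda_*^2).
\end{equation}
We use the abbreviations
\[
\mu=\Delta\sqrt s,\quad L=\lambda\sqrt s,\quad Q=I-UU^T,\quad a(x)=\one^Tx/\sqrt s,\quad N(x)=\|x\|_1+\sqrt s\|x\|.
\]
Let $W_0=A-\E A$, $Z=W_0\one\one^TW_0/(\one^TA\one)$ and $W=W_0-Z$. Then $M-\mu UU^T-W$ has the form $z\one^T+\one z^T-pI$. Since $XX^T\one=\one$ on $\Fq_q$, it follows that
\begin{equation}\label{Fsum}
F(X)=\mathrm{const}+\sum_{j=1}^q\big(\mu\|Qx_j\|^2-x_j^TWx_j+\lambda\|x_j\|_1\big),\qquad \sum_{j=1}^qa(x_j)^2=k.
\end{equation}
Finally, put $G=WU$, define $g\in\R^n$ by $g_i=G_{ic}$ for $i\in C_c$, and let
\[
\beta=\max_{z\ne0}\frac{(g^Tz)^2}{\|z\|_1\|z\|}.
\]

Lemma~\ref{lem:noise} contains everything that we use about the random graph.

\begin{lemma}\label{lem:noise}
For every fixed $\delta\in(0,1)$, the following hold with high probability.
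\begin{enumerate}
\item[\textup{(N1)}] $|x^TWz|\le\eta\,(N(x)\|z\|+N(z)\|x\|)$ for all $x,z\in\R^n$.
\item[\textup{(N2)}] $\max_{i,c}|G_{ic}|\le\lambda_0$ and $2\max_{i,c}|G_{ic}-g_i|\le\lambda_0+o(\lambda_*)$.
\item[\textup{(N3)}] $k\sum_{i,c}G_{ic}^2\,1\{|G_{ic}|>\delta\lambda_*\}=o(s\lambda_*^2)$.
\item[\textup{(N4)}] $\beta\le(1+o(1))\kappa\sigma^2\sqrt n$. If $k\to\infty$, there is a unit vector $\phi$, vanishing on the last $\lceil k^{3/4}\rceil$ communities, such that
\[
U^T\phi=0,\qquad \|\phi\|_\infty\le C_\delta/\sqrt n,\qquad g^T\phi\ge(1-\delta)\big(\kappa\sigma^2\sqrt n\,\|\phi\|_1\big)^{1/2}.
\]
\item[\textup{(N5)}] If $\lambda_1\le\lambda_0$, there are $i,l\in C_1$ with $(G_{i2}-g_i)-(G_{l2}-g_l)\ge(1-\delta)\lambda_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
With high probability, $\|W_0\|=O(\sigma\sqrt n)$ by~\cite[Corollary~3.12 and Remark~3.13]{BvH}, while $\|W_0\one\|_\infty^2=O(n\sigma^2\log n)$ and $\one^TA\one\ge n^2r/2$ by Bernstein's inequality. Hence $\|Z\|_F=O(1)$, and the entries of $Z$ are $O(\log n/n)$. Define $G^0$ and $g^0$ from $W_0$ in place of $W$. Then
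\begin{equation}\label{pert}
\max_{i,c}|G_{ic}-G^0_{ic}|=O(\log n/\sqrt n)=o(\lambda_0),\qquad \|g-g^0\|=O(1),\qquad \|g-g^0\|_4^4=o(n\sigma^4).
\end{equation}

(N1). The contribution of $Z$ to $\eta$ is $O(s^{-1/2})=o(\sigma)$. In case (S), the bound on $\|W_0\|$ is enough. In case (D), Hoeffding's inequality and a union bound over supports and $1/4$-nets show that, for all $m\ge s$, every $m\times m$ submatrix of $W_0$ has norm $O(\sqrt{m\log(ek)})$. Let $x^{(0)}$ contain the $s$ entries of $x$ of largest magnitude, and let $x^{(j)}$ contain those with ranks in $(2^{j-1}s,2^js]$. By Cauchy condensation, $\sum_j\sqrt{2^js}\,\|x^{(j)}\|\le3N(x)$. Decompose $z$ in the same way and apply the submatrix bound to each term of
\[
x^TW_0z=\sum_j(x^{(j)})^TW_0\sum_{l\le j}z^{(l)}+\sum_j\Big(\sum_{l<j}x^{(l)}\Big)^TW_0z^{(j)}.
\]

(N2). Each of $G^0_{ic}$ and $G^0_{ic}-g^0_i$ is a sum of independent centered variables bounded by $s^{-1/2}$, with total variance at most $V$. Its magnitude exceeds $\sqrt{2Vt}+t/\sqrt s$ with probability at most $2e^{-t}$. Take $t=\log(nk)+\log\log n$, and use~\eqref{scales} and~\eqref{pert}.

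(N3). By~\eqref{pert} it is enough to treat $G^0$, with $\delta/2$ in place of $\delta$. The fourth moments of its entries are $O(\sigma^4)$. By the Cauchy--Schwarz and Bernstein inequalities, the expectation of the left side is
\[
O(s\sigma^2k^3)\exp\big(-c_\delta\min(\lambda_*^2/\sigma^2,\lambda_*\sqrt s)\big)=o(s\sigma^2),
\]
because both terms of the minimum are much larger than $\log(ek)$. Apply Markov's inequality.

(N4). Put $\xi_i=g^0_i/\sigma$. These variables have bounded moments of every order, and two of them share at most one summand. By Lyapunov's theorem, $(\xi_i,\xi_l)$ tends to a pair of independent standard normal variables, uniformly in $i\ne l$. By Chebyshev's inequality, the empirical law of the $\xi_i$ and its fourth moment converge in probability to those of $N(0,1)$. Together with~\eqref{pert}, this shows that the empirical law of $g/\sigma$ tends to $N(0,1)$ in the Wasserstein distance of order four.

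For a random variable $Y$, let $\|Y\|_*=\sup_\Phi\E[Y\Phi]/(\|\Phi\|_{L^1}\|\Phi\|_{L^2})^{1/2}$. This is a seminorm, and it is at most $\|Y\|_{L^4}$ by H\"older's inequality. It depends only on the law of $Y$, since $\Phi$ may be replaced by $\E[\Phi\mid Y]$. It is therefore continuous in that Wasserstein distance. Its square is $\beta/(\sigma^2\sqrt n)$ for the empirical law and $\kappa$ for $N(0,1)$, which proves the first claim.

For the second, choose a bounded continuous odd function $\varphi$ with $\E[\xi\varphi(\xi)]>0$ whose ratio in the definition of $\kappa$ exceeds $(1-\delta)\kappa$. This is possible because passing to the odd part does not decrease the ratio. The mean of $\varphi(\xi_i)$ over a community tends to zero in mean square. Subtract these means, set the last $\lceil k^{3/4}\rceil$ communities to zero, and normalize. Before normalization, this changes $(\varphi(\xi_i))_i$ by $o(\sqrt n)$ in Euclidean norm, so the resulting vector has the stated properties.

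(N5). Here $k=O(\log^2n)$. Fix $S\subset C_1$ of size $\lfloor s/\log n\rfloor=n^{1-o(1)}$. For $i\in S$, delete from $G^0_{i2}-g_i^0$ the terms belonging to pairs inside $S$. By Bernstein's inequality, the change is uniformly $O(\sigma+\log n/\sqrt s)=o(\lambda_0)$. The resulting variables $D_i$ are independent and have variance $(1-o(1))V$. Since $s\sigma^2/\log n\to\infty$, Kolmogorov's converse exponential inequality~\cite[Lemma~8.1]{LT} gives
\[
\mathbb P\big(\pm D_i>(1-\delta/2)\lambda_0/2\big)\ge n^{-(1-\delta/2)^2-o(1)}.
\]
Thus both deviations occur in $S$ with high probability.
\end{proof}

Every subsequence has a further subsequence along which (N1)--(N5) hold almost surely for large $n$, for each rational $\delta$. It therefore suffices to argue for a deterministic sequence of matrices with these properties and an arbitrary sequence of admissible penalties, passing to subsequences when convenient. The conclusions then hold with high probability for all admissible penalties simultaneously.

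We will often use the following consequences of (N1), for unit vectors $x$ and all $c,c'$:
\begin{equation}\label{block}
|x^TWx|\le2\eta N(x),\qquad \|(Wu_c)|_{C_{c'}}\|\le4\eta\sqrt s,\qquad \|g|_{C_c}\|\le4\eta\sqrt s.
\end{equation}

\section{Columnwise Structure of the Objective}\label{sec:col}

For $y\in\R^n$ and $b\in\R$, define the even function
\[
H(x)=\mu\|Qx\|^2-x^TWx+\lambda\|x\|_1+2a(x)\,y^Tx+b\,a(x)^2.
\]
The last two terms have constant sum over the columns of any $X\in\Fq_k$. Hence, for every choice of $y$ and $b$,
\begin{equation}\label{lagr}
F(X)-F(U)=\sum_{j=1}^kH(x_j)-\sum_{c=1}^kH(u_c).
\end{equation}

Fix $\rho\in(0,1/4]$. A unit vector $x$ is \emph{near} if $N(\pm x-u_c)\le\rho\sqrt s$ for some sign and some $c$, and \emph{far} otherwise. Orthogonal near vectors belong to different communities. So the columns of $X\in\Fq_k$ can be ordered and signed so that $N(x_c-u_c)\le\rho\sqrt s$ for every near column $x_c$.

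Lemma~\ref{lem:near} expands $H$ at a near vector.

\begin{lemma}\label{lem:near}
Suppose that $\eta\le\rho\lambda$, $|b|\le L$, and $|y_i|\le|g_i|\le\lambda$ for all $i$. Let $x$ be a unit vector with $N(x-u_c)\le\rho\sqrt s$. Put $t=u_c^Tx$ and $e=x-tu_c$, and let $w$ be the part of $x$ outside $C_c$. Then, for an absolute constant $C_0$,
\begin{align*}
H(x)-H(u_c)\ge{}&\Big(\mu-\frac L2-b-C_0\rho L\Big)\|Qe\|^2+(1-C_0\rho)\lambda\|w\|_1\\
&+2t\Big(y-Wu_c+\frac b{\sqrt s}\one\Big)^Te.
\end{align*}
\end{lemma}

\begin{proof}
We have $t^2=1-\|e\|^2$, $\|e\|\le\rho$, $\|w\|_1\le\rho\sqrt s$ and $\|e\|_1\le\sqrt s\|e\|+\|w\|_1$. Also $a(x)=t+\omega$, where $\omega=\one^Te/\sqrt s=\one^Tw/\sqrt s$. Put $R=L\|e\|^2+\lambda\|w\|_1$. By~\eqref{block}, $u_c^TWu_c$ and $y^Tu_c$ are $O(\rho L)$. Moreover $|y^Te|\le2\rho L$, and $e^TWe=O(\rho R)$ by (N1). Consequently,
\begin{align*}
-x^TWx+u_c^TWu_c&=-2t(Wu_c)^Te+O(\rho R),\\
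\lambda\|x\|_1-L&\ge L(t-1)+\lambda\|w\|_1=-\tfrac L2\|e\|^2+\lambda\|w\|_1+O(\rho R),\\
a(x)y^Tx-y^Tu_c&=ty^Te+(t\omega-\|e\|^2)y^Tu_c+\omega y^Te=ty^Te+O(\rho R),\\
b(a(x)^2-1)&=-b\|e\|^2+2bt\omega+O(\rho R).
\end{align*}
Finally, $Qx=Qe$ and $\|e\|^2=\|Qe\|^2+\|U^Tw\|^2$, where $L\|U^Tw\|^2\le L\|w\|\,\|w\|_1/\sqrt s\le\rho\lambda\|w\|_1$. Adding the estimates proves the lemma.
\end{proof}

Lemma~\ref{lem:far} shows that the noiseless part of $H$ has a gap on far vectors.

\begin{lemma}\label{lem:far}
Suppose that, for some $\varepsilon'\in(0,1]$,
\begin{equation}\label{bcond}
\mu\ge(1+\varepsilon')L+b,\qquad -\frac{(1-\varepsilon')L}{\sqrt k+1}\le b\le\frac{(1-\varepsilon')L}{\sqrt2+1}.
\end{equation}
Then every far unit vector $x$ satisfies
\[
P(x):=\mu\|Qx\|^2+\lambda\|x\|_1-L+b(a(x)^2-1)\ge\varepsilon'\rho^2L/100.
\]
\end{lemma}

\begin{proof}
Write $U^Tx=\nu Y$ with $\nu\in[0,1]$ and $\|Y\|=1$. Put $\ell=\|x\|_1/\sqrt s$, $m=\|Y\|_1\in[1,\sqrt k]$ and $\alpha=\sum_cY_c$. Then $\ell\ge\nu m$, $a(x)=\nu\alpha$ and $|\alpha^2-1|\le m^2-1$. Thus
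\[
\alpha^2-1\le(\sqrt k+1)(m-1),\qquad 1-\alpha^2\le\min(1,m^2-1)\le(\sqrt2+1)(m-1).
\]
For either sign of $b$, this gives $b(\alpha^2-1)\ge-(1-\varepsilon')L(m-1)$. Using the lower bound on $\mu$, we obtain
\begin{align*}
P(x)&\ge\varepsilon'L(1-\nu^2)+L(\ell-\nu^2)+b\nu^2(\alpha^2-1)\\
&\ge\varepsilon'L\big[(1-\nu^2)+(\ell-\nu m)+\nu^2(m-1)\big].
\end{align*}
Suppose that the bracket is less than $\delta=\rho^2/100$. Then $\nu\ge1-\delta$, $m\le1+2\delta$ and $\ell\le1+3\delta$. Since $\|Y\|_\infty\ge1/m$, after a change of sign we have $u_c^Tx\ge1-3\delta$ for some $c$. Hence $\|x-u_c\|^2\le6\delta$, and the part of $x$ outside $C_c$ has $\ell_1$ norm at most $6\delta\sqrt s$. So $N(x-u_c)\le(2\sqrt{6\delta}+6\delta)\sqrt s\le\rho\sqrt s$, and $x$ is near.
\end{proof}

The choice $y=g$ cancels the noise inside $C_c$ in Lemma~\ref{lem:near}, but it rewards dense columns that are correlated with $g$. Lemma~\ref{lem:dual} finds a correction $\psi$ that balances the two effects.

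\begin{lemma}\label{lem:dual}
Let $b,d>0$, let $(x_j)_{j\in J}$ be orthonormal, and put $B=\sum_{j\in J}\|x_j\|_1$. There is $\psi\in\R^n$ with $|g_i-\psi_i|\le|g_i|$ for all $i$, such that
\[
\frac{\|\psi\|^2}{d}+\frac1b\sum_{j\in J}\big((g-\psi)^Tx_j\big)^2\le\frac{\beta B}{2\sqrt{bd}}.
\]
\end{lemma}

\begin{proof}
If $J$ is empty, take $\psi=0$. Otherwise let $K(y)=\max\{y^Tx:\|x\|\le1,\ \|x\|_1\le B\}$. Every unit vector in the span of the $x_j$ is admissible in this maximum, so $\sum_j(y^Tx_j)^2\le K(y)^2$.

Let $\psi$ be the unique minimizer of $\|\psi\|^2/d+K(g-\psi)^2/b$. The function $K$ is nondecreasing in the magnitudes of the coordinates, so $\psi_i$ lies between $0$ and $g_i$. Write $K_0=K(g-\psi)$. The optimality condition gives $\psi=(dK_0/b)x$ for an admissible $x$ with $(g-\psi)^Tx=K_0$. Therefore $g^Tx=K_0(b+d\|x\|^2)/b$, and the minimum value equals
\[
\frac{K_0^2(b+d\|x\|^2)}{b^2}=\frac{(g^Tx)^2}{b+d\|x\|^2}\le\frac{\beta B\|x\|}{b+d\|x\|^2}\le\frac{\beta B}{2\sqrt{bd}}.\qedhere
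\]
\end{proof}

\section{The Exactness Threshold}\label{sec:thr}

In this section $q=k$, and $\varepsilon\in(0,1/4]$ is fixed. We record that, by~\eqref{lambdas},
\begin{equation}\label{kap}
\kappa\sigma^2\sqrt n=\sqrt{2/3}\,\lambda_1^2\sqrt s.
\end{equation}

\subsection{Exactness above the threshold}

Theorem~\ref{thm:suff} combines the three lemmas into a certificate of global optimality.

\begin{theorem}\label{thm:suff}
With high probability, Problem~\eqref{model} is exact for every $\lambda$ such that
\[
\lambda\ge(1+\varepsilon)\lambda_*\qquad\text{and}\qquad\Delta\ge(1+\varepsilon)\Lambda(\lambda).
\]
\end{theorem}

\begin{proof}
We may assume that $k$ is constant or $k\to\infty$. Put $\varepsilon'=\varepsilon/8\le1/32$ and $\theta=(\lambda_1/\lambda)^4\le1$, and fix $\rho$ with $C_0\rho\le\varepsilon'$. Set
\[
b=-\frac{(1-\varepsilon')L}{\sqrt k+1},\ \ T=\sqrt k\quad(k\text{ constant}),\qquad
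b=\Big(\frac\theta3+\frac\varepsilon4\Big)L,\ \ T=\frac{24}\varepsilon\quad(k\to\infty).
\]
In the first case $\mu\ge(1+\varepsilon)L\sqrt k/(\sqrt k+1)$. In the second, $\mu\ge(1+\varepsilon/2)(1+\theta/3)L$ for large $n$, and $b\le0.4L$. In both cases~\eqref{bcond} holds and $|b|\le(\sqrt2-1)L$.

Let $X\in\Fq_k$ satisfy $F(X)\le F(U)$, with columns ordered and signed as in Section~\ref{sec:col}. Call a far column \emph{large} if its $\ell_1$ norm exceeds $T\sqrt s$, and \emph{moderate} otherwise. For constant $k$ there are no large columns. Let $B$ be the total $\ell_1$ norm of the large columns. Take $\psi$ from Lemma~\ref{lem:dual} applied to them with $d=L/2$, or $\psi=0$ if there are none.

\emph{Step 1: all columns are near.} Use~\eqref{lagr} with $y=g-\psi$ and the above $b$. By~\eqref{block}, $H(u_c)=L+b+o(L)$ uniformly in $c$.

Suppose that $x_c$ is near. The vector $y-Wu_c$ equals $-\psi$ on $C_c$. Let $\gamma_c$ consist of its entries outside $C_c$ that exceed $\lambda/20$ in magnitude, and put $\zeta=\gamma_c-\psi|_{C_c}$. Since $1-\frac1{32}-2(\sqrt2-1)-\frac1{10}>\frac1{25}$, Lemma~\ref{lem:near} gives
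\[
H(x_c)-H(u_c)\ge\frac L2\|Qe\|^2+\frac\lambda{25}\|w\|_1+2t\zeta^Te.
\]
Here $\zeta^Te=\zeta^TQe+\gamma_c^TUU^Tw$. By~\eqref{block}, the last term is at most $8\eta\|w\|_1=o(\lambda)\|w\|_1$ in magnitude. Completing the square yields
\begin{equation}\label{e:near}
H(x_c)-H(u_c)\ge-\frac2L\big(\|\psi|_{C_c}\|^2+\|\gamma_c\|^2\big).
\end{equation}
The entries of $y-Wu_c$ are bounded by $|g_i|+|G_{ic}|$, so (N3) with $\delta=1/40$ gives $\sum_c\|\gamma_c\|^2=o(L^2)$.

Suppose that $x_c$ is moderate. Then $x_c^TWx_c=o(L)$ and $|a(x_c)|\le T$. By (N3), $|y^Tx_c|\le\delta\lambda\|x_c\|_1+o(L)$ for every fixed $\delta$, so $y^Tx_c=o(L)$. Lemma~\ref{lem:far} gives
\begin{equation}\label{e:mod}
H(x_c)-H(u_c)=P(x_c)+o(L)\ge\varepsilon\rho^2L/1000.
\end{equation}

Suppose that $x_c$ is large. Then $b>0$, and minimizing over the value of $a(x_c)$ gives
\begin{equation}\label{e:large}
H(x_c)-H(u_c)\ge\lambda\|x_c\|_1-2\eta N(x_c)-2L-\frac{(y^Tx_c)^2}b\ge\Big(1-\frac\varepsilon8\Big)\lambda\|x_c\|_1-\frac{(y^Tx_c)^2}b.
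\end{equation}
By Lemma~\ref{lem:dual}, (N4) and~\eqref{kap},
\begin{equation}\label{e:dual}
\frac2L\|\psi\|^2+\frac1b\sum_{x_c\text{ large}}(y^Tx_c)^2\le(1+o(1))\Big(\frac{2\theta/3}{2\theta/3+\varepsilon/2}\Big)^{1/2}\lambda B\le\Big(1-\frac\varepsilon4\Big)\lambda B.
\end{equation}

Summing~\eqref{e:near}--\eqref{e:large} and using~\eqref{e:dual}, we obtain
\[
0\ge F(X)-F(U)\ge\frac{\varepsilon\rho^2L}{1000}\,\#\{\text{moderate columns}\}+\frac\varepsilon8\lambda B-o(L).
\]
One large column would make the second term at least $3L$. Hence there are no far columns.

\emph{Step 2: $X=U$.} Now use~\eqref{lagr} with $y=g$ and $b=0$. The vector $g-Wu_c$ vanishes on $C_c$, and by (N2) its other entries are at most $(1-\varepsilon/2)\lambda/2$ in magnitude. Also $\mu\ge L/(1+2^{-1/2})$. Lemma~\ref{lem:near} therefore gives
\begin{equation}\label{e:local}
H(x_c)-H(u_c)\ge\frac L{20}\|Qe\|^2+\frac\varepsilon4\lambda\|w\|_1.
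\end{equation}
The right side vanishes only if $e=0$. Thus $F(X)\le F(U)$ forces $X=U$.
\end{proof}

\subsection{Failure below the threshold}

Theorem~\ref{thm:nec} is the matching converse. Its proof exhibits three competitors to $U$.

\begin{theorem}\label{thm:nec}
With high probability, $U$ is not a global minimizer of~\eqref{model} for any $\lambda\ge0$ such that
\begin{equation}\label{below}
\Delta\le(1-\varepsilon)\Lambda(\max(\lambda,\lambda_*)).
\end{equation}
If $\lambda_1\le\lambda_0$, then with high probability $U$ is not even a local minimizer for any $\lambda\le(1-\varepsilon/2)\lambda_0$, whatever the value of $\Delta$.
\end{theorem}

\begin{proof}
\emph{A local perturbation.} Suppose that $\lambda_1\le\lambda_0$ and $\lambda\le(1-\varepsilon/2)\lambda_0$. Take $i,l$ from (N5) with $\delta=\varepsilon/4$, and put $E=(\mathbf e_i-\mathbf e_l)(\mathbf e_2-\mathbf e_1)^T\in\R^{n\times k}$. Then $U^TE=0$ and the rows of $E$ sum to zero. Hence
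\[
X(t)=(U+tE)(I+t^2E^TE)^{-1/2}=U+tE+O(t^2)
\]
lies in $\Fq_k$. The right derivative of $F(X(t))$ at zero is $2\lambda-2\tr(E^TG)<0$. This proves the second statement.

In all remaining cases, $\bar\lambda=\max(\lambda,\lambda_1)$ lies between $(1-\varepsilon/2)\max(\lambda,\lambda_*)$ and $\max(\lambda,\lambda_*)$. So~\eqref{scales} and~\eqref{below} imply
\begin{equation}\label{below2}
\eta=o(\bar\lambda),\qquad\Delta\le(1-\varepsilon/2)\Lambda(\bar\lambda).
\end{equation}
We may assume that $\bar\lambda/\lambda_1$ either tends to infinity or is bounded.

\emph{A collapsed partition.} Suppose that $\bar\lambda/\lambda_1\to\infty$. Then $\lambda=\bar\lambda$, and~\eqref{below2} gives $(k-1)\mu\le(1-\varepsilon/3)(k-\sqrt k)L$. Let $X$ represent a partition into $k-1$ singletons and one further cluster. Then $\|X\|_1\le k+\sqrt n$. Also $\sum_j\|Qx_j\|^2\le k-1$, because the spans of $X$ and $U$ both contain $\one$. By~\eqref{Fsum} and~\eqref{block},
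\[
F(X)-F(U)\le(k-1)\mu-(k-\sqrt k)L+\lambda k+O(\eta k\sqrt s)\le-\frac\varepsilon3(k-\sqrt k)L+o(kL)<0.
\]

\emph{One dense column.} Suppose that $\bar\lambda/\lambda_1$ is bounded. Then $\lambda_0=O(\lambda_1)$, so $k\to\infty$. Take $\phi$ from (N4) with $\delta=\varepsilon/4$, and set
\[
\tau=\frac23\Big(\frac{\lambda_1}{\bar\lambda}\Big)^4,\qquad h=\Big(\frac{\sqrt\tau\,\|\phi\|_1}{\sqrt s}\Big)^{1/2},\qquad m=\Big\lceil\frac{1-\tau}\tau h^2\Big\rceil,\qquad z=h\phi.
\]
Here $\tau\le2/3$ is bounded away from zero. Since $\|\phi\|_1\asymp\sqrt n$, we have $h^2\asymp m\asymp\sqrt k$ and $\sqrt s\,h^2\asymp\sqrt n$. By (N4) and~\eqref{kap},
\begin{equation}\label{gain}
g^Tz\ge(1-\varepsilon/4)\bar\lambda\sqrt s\,h^2.
\end{equation}
Let $z_c=z|_{C_c}$. Then $z_c\perp u_c$, and $z$ vanishes on the last $m$ communities. Since $\|z\|_\infty=o(s^{-1/2})$, we have $u_c+z_c\ge0$ and $\|z_c\|=o(1)$ uniformly in $c$.

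Define the first $k-m$ columns of $X$ by
\[
x_c=\frac{u_c+z_c}{\sqrt{1+\|z_c\|^2}}.
\]
Let the next $m-1$ columns be distinct coordinate vectors from the last $m$ communities. These $k-1$ columns have disjoint supports. Let $\tilde x$ be the component of $\one$ orthogonal to them, and put $x_k=\tilde x/\|\tilde x\|$. Then $X\in\Fq_k$.

On $C_c$ with $c\le k-m$, the vector $\tilde x$ equals $\sqrt s\,(\|z_c\|^2u_c-z_c)/(1+\|z_c\|^2)$. On the last $m$ communities it equals one, apart from $m-1$ zeros. Hence
\[
\|\tilde x\|^2=(1+o(1))\,sh^2/\tau,\qquad\|\tilde x\|_1\le\sqrt s\,h\|\phi\|_1+s(h^2+m),
\]
and so $\|x_k\|_1\le(1+o(1))\sqrt s\,h^2$. For $c\le k-m$ we have $\|x_c\|_1=\sqrt s\,(1+\|z_c\|^2)^{-1/2}$. Therefore
\begin{equation}\label{l1diff}
\|X\|_1-\|U\|_1\le\sqrt s\,h^2\Big(-\frac12-\frac{1-\tau}\tau+1+o(1)\Big)=-\frac{\sqrt s\,h^2}\tau\Big(1-\frac{3\tau}2+o(1)\Big).
\end{equation}

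By (N1), $x_c^TWx_c-u_c^TWu_c=2g^Tz_c+O(\eta\sqrt s\|z_c\|^2)$ for $c\le k-m$. The last $m$ columns of $X$ and of $U$ contribute $O(\eta\sqrt n)$ to the noise term. Also $\sum_j\|Qx_j\|^2\le h^2+m\le h^2/\tau+1$. With~\eqref{gain} and~\eqref{l1diff}, this gives
\[
F(X)-F(U)\le\frac{\sqrt s\,h^2}\tau\Big[\Delta-2\tau\Big(1-\frac\varepsilon4\Big)\bar\lambda-\Big(1-\frac{3\tau}2\Big)\lambda+o(\bar\lambda)\Big].
\]
Either $\lambda=\bar\lambda$ or $\tau=2/3$, so $\lambda$ may be replaced by $\bar\lambda$ in the bracket. The bracket is then at most $\Delta-(1+\tau/2)\bar\lambda+\varepsilon\bar\lambda/3+o(\bar\lambda)$. Since $\Lambda(\bar\lambda)\le(1+\tau/2)\bar\lambda$, it is negative by~\eqref{below2}.
\end{proof}

\subsection{Consequences}

Optimizing over $\lambda$ gives the main result.

\begin{corollary}\label{cor:main}
If $\Delta\ge(1+\varepsilon)\Delta_*$, then with high probability Problem~\eqref{model} is exact for $\lambda=(1+\varepsilon/3)\lambda_*$. If $\Delta\le(1-\varepsilon)\Delta_*$, then with high probability $U$ is a global minimizer for no $\lambda\ge0$.
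\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:suff} with $\varepsilon/3$, since $\Lambda(t\lambda_*)\le t\Delta_*$ for $t\ge1$. The second follows from Theorem~\ref{thm:nec} once we know that $\inf_{\lambda\ge\lambda_*}\Lambda(\lambda)=(1-o(1))\Delta_*$. For bounded $k$, this holds because $\lambda_1=o(\lambda_0)$. For $k\to\infty$, it holds because $\lambda+\lambda_1^4/(3\lambda^3)$ increases on $[\lambda_1,\infty)$.
\end{proof}

If $k\ll\log^2n$, then $\lambda_1=o(\lambda_0)$, and the two theorems give the interval~\eqref{window}. If $k\gg\log^2n$, then $\Delta_*\sim4\lambda_1/3$, and substituting $k=n/s$ gives~\eqref{size}.

Theorem~\ref{thm:discrete} shows that the discrete problem has no barrier of order $\sqrt k$.

\begin{theorem}\label{thm:discrete}
If $\Delta/\lambda_0\to\infty$, then with high probability $U$ is the unique solution of~\eqref{discrete}, up to the order of the columns.
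\end{theorem}

\begin{proof}
Introduce the auxiliary value $\lambda=\Delta/2$, and take $y=g$, $b=0$, and $\rho$ as in the proof of Theorem~\ref{thm:suff}. Then $\eta$ and $\max|G_{ic}|$ are $o(\lambda)$. For a nonnegative $X\in\Fq_k$, put $a_c=a(x_c)=\|x_c\|_1/\sqrt s$. Since $\sum_ca_c^2=k$, we have $\lambda\|X\|_1+\frac L2\sum_c(a_c-1)^2=kL$. Hence~\eqref{lagr} becomes
\[
f(X)-f(U)=\sum_c\Big[H(x_c)-H(u_c)+\frac L2(a_c-1)^2\Big].
\]
A near column other than $u_c$ contributes a positive amount, as in~\eqref{e:local}. A far column contributes at least $P(x_c)+\frac L2(a_c-1)^2-o(L)(1+a_c^2)$, which is positive by Lemma~\ref{lem:far}.
\end{proof}

Thus, when $\lambda_0\ll\Delta\le(1-\varepsilon)\Delta_*$, with high probability no value of $\lambda$ gives Problems~\eqref{discrete} and~\eqref{model} a common solution.

\section{Rounding and the Number of Clusters}\label{sec:q}

We now allow $q\ne k$. As in~\cite{HWGV}, rounding assigns vertex $i$ to a column $j$ that maximizes $|X_{ij}|$. Theorem~\ref{thm:q} describes the resulting partition. In case (D), its hypothesis can be met whenever $\Delta^2/\log(ek)\to\infty$.

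\begin{theorem}\label{thm:q}
Suppose that $\lambda/\eta\to\infty$ and $\lambda\le(1-\varepsilon)\Delta$ for a fixed $\varepsilon>0$. With high probability, the rounding of every global minimizer of~\eqref{model} agrees on all but $o(n)$ vertices with the following partition.
\begin{enumerate}
\item[\textup{(i)}] If $k\le q=O(k)$: the planted partition, with $q-k$ clusters left empty.
\item[\textup{(ii)}] If $q<k$ are fixed: some $q-1$ planted communities and the union of all the others.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X$ be a global minimizer. Put $\nu_j=\|U^Tx_j\|$ and $\ell_j=\|x_j\|_1/\sqrt s$, so that $\nu_j\le\min(1,\ell_j)$ and $\sum_j\nu_j^2\le k$. We have $\mu\ge(1+\varepsilon)L$. Lemma~\ref{lem:far}, applied with $2L$ in place of $\mu$ and with $b=0$, shows that every far column satisfies
\begin{equation}\label{farq}
(1-\nu_j^2)+(\ell_j-\nu_j^2)\ge\rho^2/100.
\end{equation}

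(i) Compare $X$ with the partition obtained from the planted one by splitting off $q-k$ singletons, $O(1)$ from each community. Its span contains that of $U$, and its $\ell_1$ norm is at most $k\sqrt s+q$. By~\eqref{Fsum} and~\eqref{block},
\[
(\mu-L)\Big(k-\sum_j\nu_j^2\Big)+L\sum_j(\ell_j-\nu_j^2)\le o(L)\Big(k+\sum_j\ell_j\Big).
\]
Since $\sum_j\ell_j\le k+\sum_j(\ell_j-\nu_j^2)$, it follows that $\sum_j\nu_j^2=k-o(k)$ and $\sum_j(\ell_j-\nu_j^2)=o(k)$.

Fix $\rho$. A column with $\nu_j\le1/2$ has $\ell_j\le2(\ell_j-\nu_j^2)$. A column with $\nu_j>1/2$ has $1-\nu_j^2\le4(\ell_j-\nu_j^2)$, so by~\eqref{farq} only $o(k)$ such columns are far. Hence the sum of $\ell_j$ over all far columns is $o(k)$, and there are $k-o(k)$ near columns. After ordering and signing the columns,
\[
\|X-(U\ \ 0)\|_1\le(\rho+o(1))k\sqrt s.
\]
Each misassigned vertex contributes at least $s^{-1/2}$ to the left side. So at most $(\rho+o(1))n$ vertices are misassigned, and $\rho$ is arbitrary.

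(ii) Put $m=k-q+1$ and $t_j=\max(\ell_j-1,0)$. Compare $X$ with a partition of the stated form. The noise terms are $o(L)$ because $\ell_j\le\sqrt k$. Since $\ell_j-\nu_j^2\ge t_j$, we obtain
\[
\varepsilon\sum_j(1-\nu_j^2)+\sum_jt_j\le\sqrt m-1+o(1).
\]
On the other hand, $|a(x_j)|\le\ell_j$ and~\eqref{Fsum} give
\[
m=1+\sum_j(a(x_j)^2-1)\le1+\sum_j(2t_j+t_j^2)=\Big(1+\sum_jt_j\Big)^2-\sum_{j\ne l}t_jt_l.
\]
Together, these inequalities force $\nu_j\to1$ for all $j$ and $t_jt_l\to0$ for $j\ne l$. Thus $q-1$ columns also have $\ell_j\to1$. By~\eqref{farq}, they are within $o(1)$ of distinct vectors $\pm u_c$. Up to sign, the remaining column is the normalized component of $\one$ orthogonal to them. It is therefore within $o(1)$ of the normalized indicator of the remaining communities. The total $\ell_1$ error is $o(\sqrt n)$, and each misassigned vertex contributes at least $n^{-1/2}$ to it.
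\end{proof}

For fixed $q\ge k$, part (i) yields a consistent estimator of $k$ from one solution of~\eqref{model}: count the rounded clusters with at least $n/(2q)$ vertices.

Part (ii) can be compared with the experiments in~\cite[Table~3]{HWGV}, which use $k=20$ communities of size $50$. The partition in (ii) has normalized mutual information $2h/(h+\log k)$ with the planted one, where $h=\log k-(m/k)\log m$ and $m=k-q+1$. Table~\ref{tab} shows close agreement. Those experiments apply a local method to LFR networks, so the comparison is only a consistency check.

\begin{table}[ht]
\centering
\caption{Normalized mutual information when $q<k=20$.}\label{tab}
\smallskip
\begin{tabular}{l|cccc}
\hline
$q$&10&17&18&19\\
\hline
Theorem~\ref{thm:q}(ii)&0.7178&0.9515&0.9717&0.9883\\
Reported in~\cite{HWGV}, mixing parameter $0$&0.7178&0.9531&0.9717&0.9883\\
Reported in~\cite{HWGV}, mixing parameter $0.1$&0.7178&0.9523&0.9722&0.9883\\
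\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}\label{sec:con}

We found the sharp threshold at which the Riemannian $\ell_1$ model returns the planted partition exactly. Three competitors determine it: a perturbation of two rows, a collapsed partition, and a matrix with one dense column. The last produces the critical community size $n^{1/3}$. We also determined the rounded minimizers when the number of clusters is misspecified.

Several questions remain. When $\lambda_1>\lambda_0$, we have only a necessary condition for exactness at penalties $\lambda<\lambda_1$, although this is enough to locate $\Delta_*$. We do not know whether rounding recovers every vertex throughout the range $\lambda_0\ll\Delta<\Delta_*$. Unequal community sizes and degree corrections are not covered. Finally, it is open in which part of the exact region a Riemannian proximal gradient method reaches the global minimizer.

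\end{document}
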